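\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcounter{protocol}
\newenvironment{protocol}[1]
 {\par\medskip\noindent\hrule\smallskip
  \refstepcounter{protocol}\noindent\textbf{Protocol \theprotocol} #1
  \smallskip\hrule\smallskip}
 {\smallskip\hrule\medskip}
\newcommand{\ov}{\overline}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{inner}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{outer}}}
\newcommand{\Cot}{\mathcal{C}_{\mathrm{OT}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\allowdisplaybreaks

\begin{document}

\title{Oblivious Transfer via Erasure Broadcast Channels: The Inner Bound for
Colluding Parties Is Not Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Inner Bound for Broadcast OT with Collusion Is Not Tight}
\institute{}
\maketitle

\begin{abstract}
A sender performs one string oblivious transfer with each of two receivers over
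a broadcast channel made of independent binary erasure channels with erasure
probabilities $p_1,p_2$. The parties are honest-but-curious, and any two of them
may collude. The inner and outer bounds known for this problem differ when
$1/2<p_1,p_2<1$. We prove that the inner bound is not the capacity region at any
point of this range. The gain is small but explicit. It comes from a protocol
in which one receiver announces parities of received bits and the sender uses
them to shape the keys of the other receiver. We also prove that the inner bound
is exactly the achievable region when the channel inputs are i.i.d.\ uniform and
the sender speaks only at the end, however the receivers interact. Finally, a
converse for unrestricted protocols shows that the sum capacity is strictly
below $p_1p_2$ throughout the range. In particular, for $1/2<p_1,p_2\le2/3$ the
capacity region lies strictly between the two known bounds. Its exact boundary
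remains open.
\end{abstract}

\section{Introduction}

In oblivious transfer (OT), a receiver obtains one of two strings held by a
sender. The sender does not learn which string was taken, and the receiver
learns nothing about the other. OT goes back to Rabin \cite{Rabin} and suffices
for secure two-party computation \cite{Kilian}. It can be built with
unconditional security from a noisy channel \cite{CK}, which raises the question
of how many bits can be transferred per channel use \cite{NW,AC}.

On a broadcast channel, two receivers draw on the same noise. If they may pool
their views, a bit that is hidden from both can protect only one of the two
unchosen strings. The basic model for this competition consists of two
independent binary erasure channels (BECs) with a common input. Mishra, Dey,
Prabhakaran and Diggavi \cite{MDPD14,MDPD} gave inner and outer bounds for it,
which agree unless both erasure probabilities lie in $(1/2,1)$. Aghaee, Deppe
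and Boche \cite{ADB} formulated the problem for general broadcast channels and
arrived at the same two bounds in the erasure case. With
\[
 \tau=(2p_1-1)_+\,(2p_2-1)_+ ,
\]
the bounds differ only in the constraint on the sum rate, which is $p_1p_2-\tau$
in the inner bound and $p_1p_2$ in the outer bound.

We show that neither number is the sum capacity $C_\Sigma$. For
honest-but-curious colluding parties and all $1/2<p_1,p_2<1$,
\[
 p_1p_2-\tau+10^{-6}\,\delta_1\delta_2\;\le\;C_\Sigma\;\le\;
 p_1p_2-\frac{\tau^2}{(1+\tau)\ln2},
\]
where $\delta_i=\min\{1-p_i,\,2p_i-1\}$. We also identify what the old inner
bound measures. It is the exact rate region of protocols with i.i.d.\ uniform
inputs in which the sender speaks only at the end. Our protocol also uses
i.i.d.\ uniform inputs, so in this range the sender's participation in the
discussion strictly enlarges the region. On a single BEC it never does
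\cite{AC}.

Section~\ref{sec:mot} explains the idea informally. Section~\ref{sec:pre}
collects tools, and Section~\ref{sec:rel} reviews earlier work. The model is
defined in Section~\ref{sec:sys}, the results are stated in
Section~\ref{sec:main}, and Section~\ref{sec:con} lists what is left open. The
proofs of the results are in the appendices.

\section{Motivation}\label{sec:mot}

Call the sender Alice and the receivers Bob-1 and Bob-2, and let
$q_i=1-p_i<1/2$. In the standard protocol, Bob-$i$ announces two index sets of
size $q_in$, one received and one erased. Alice derives a key from each. The
erased set of Bob-1 contains $q_1p_2n$ bits that neither receiver has seen, and
that of Bob-2 contains $q_2p_1n$ such bits. However, the two sets share
$q_1q_2n$ positions, which can be used only once. This gives the sum rate
$q_1p_2+q_2p_1-q_1q_2=p_1p_2-\tau$.

It helps to think of Alice as holding two \emph{candidate views} of each
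receiver, one for each value of his choice bit. The four candidates determine
all four keys. The loss $\tau$ is the fraction of positions missed by all of
them, and we will see that no protocol makes this fraction smaller. The only way
to gain is to make the candidates carry information about positions that they
miss.

We do this on pairs of bits. Bob-2 sees a whole pair with small probability. He
announces its parity if he has seen it, and a random bit otherwise. When both of
his candidates miss the pair, its parity is then slightly biased. Each candidate
of Bob-1 usually sees one bit of the pair, so the bias would make these two
candidates correlated and shorten his key. But Alice knows the parity, and she
can match the candidates of Bob-1 so that their erasures cancel the correlation
exactly. The matching is done by a table look-up that consumes three received
bits, and all three come back as key bits.

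\section{Preliminaries}\label{sec:pre}

\subsection*{1. Notation}
Logarithms are binary, $h$ is the binary entropy function, $[n]=\{1,\dots,n\}$,
and $(x)_+=\max\{x,0\}$. For a bit $z$ we put $\ov z=z\oplus1$, and $\ov i$ is
the receiver other than $i$. The restriction of $\bX=X^n$ to a set $S$ is
$\bX|_S$, and $\|P-Q\|$ is the statistical distance. A quantity is
\emph{negligible} if it is exponentially small in the block length. We say that
$K$ has \emph{$\ell$ secret bits given $E$} if $\Pr[P_{K|E}(K|E)>2^{-\ell}]$ is
negligible.

\subsection*{2. Information Theoretic Tools}
If $\|P_{AB}-P_{A'B'}\|\le\varepsilon$ and $A,A'$ take values in $\mathcal A$,
then \cite{Winter}
\begin{equation}\label{eq:cont}
 |H(A|B)-H(A'|B')|\le2\varepsilon\log|\mathcal A|
 +(1+\varepsilon)\,h\Big(\frac{\varepsilon}{1+\varepsilon}\Big).
\end{equation}

\begin{lemma}[Leftover hash lemma \cite{BBCM,RW}]\label{lem:lhl}
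Suppose $\Pr[P_{K|E}(K|E)>2^{-k-\Delta}]\le\varepsilon$. Let $\kappa$ be drawn
independently from a two-universal family with range $\{0,1\}^k$. Then
$\kappa(K)$ is $(\varepsilon+2^{-\Delta/2})$-close to uniform given
$(\kappa,E)$.
\end{lemma}

\begin{lemma}\label{lem:change}
Let $P,P^*$ be laws of $(K,E)$ with $P(k,e)\le2^\lambda P^*(k,e)$ for all $k$
and all $e\in\mathcal G$. Under $P$, the inequality
$P(K|E)\le2^{\lambda+\Delta}P^*(K|E)$ fails with probability at most
$\Pr[E\notin\mathcal G]+2^{-\Delta}$.
\end{lemma}
\begin{proof}
The values $e$ with $P(e)<2^{-\Delta}P^*(e)$ have total probability at most
$2^{-\Delta}$. For the other $e\in\mathcal G$, divide the hypothesis by $P(e)$.
\qed
\end{proof}

\subsection*{3. Public Discussion}
The next lemma is an instance of the biconvexity principle of Aumann and Hart
\cite{AH}.

\begin{lemma}\label{lem:bi}
Two parties with independent private data exchange finitely many public
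messages. For $i=1,2$, take an event of probability $p_i$ that is determined by
the data of party $i$, and let $\pi_i$ be its probability given the transcript.
Then $\Ex[(2\pi_1-1)_+(2\pi_2-1)_+]\ge\tau$.
\end{lemma}
\begin{proof}
The private data remain independent given any partial transcript. A message of
party $i$ therefore leaves the current value of $\pi_{\ov i}$ unchanged, and it
preserves the conditional mean of $\pi_i$. The product is convex in $\pi_i$, so
by Jensen's inequality no message decreases its mean. \qed
\end{proof}

\section{Related Work}\label{sec:rel}

OT capacity was defined by Nascimento and Winter \cite{NW}. Ahlswede and
Csisz\'ar \cite{AC} showed that it equals $\min\{p,1-p\}$ for BEC$(p)$, using
the index-set protocol. Protocols based on erasure patterns also give capacity
results with an eavesdropper \cite{MDPD,PKL} and for $K$-out-of-$N$ transfer
\cite{SC}. Further two-party converses are due to Rao and Prabhakaran \cite{RP}
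and to Tyagi and Watanabe \cite{TW}.

For two receivers with collusion, the known bounds on the capacity region $\Cot$
are those of \cite[Theorem~4]{MDPD}; see also \cite{ADB}. Put
$m_i=\min\{p_i,1-p_i\}$. Then $\Rin\subseteq\Cot\subseteq\Rout$, where:
\begin{itemize}
\item Outer bound: $\Rout$ consists of the $(R_1,R_2)\in\mathbb R_+^2$ with
\begin{equation}\label{eq:outer}
 R_1\le p_2m_1,\qquad R_2\le p_1m_2,\qquad R_1+R_2\le p_1p_2 .
\end{equation}
The further constraint $R_1+R_2\le1-p_1p_2$ in \cite{ADB} follows from the first
two.
\item Inner bound: $\Rin$ has the same individual constraints, together with
\begin{equation}\label{eq:inner}
 R_1+R_2\le p_2m_1+p_1m_2-m_1m_2=p_1p_2-\tau .
\end{equation}
\end{itemize}

Several of our ingredients have precedents. Interaction was used to improve
lower bounds for the binary symmetric channel in \cite{SWY}. Koyama and Watanabe
\cite{KW} let the sender recover two candidate sequences from a hash sent by the
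receiver. Step~3 of our Protocol~\ref{pro:new} is such a reverse reconciliation,
with random binning in place of their linear hash. Evaluating a function by an
oblivious table look-up, as in Step~4, is a standard device; see \cite{GV}. Both
converses use the rectangle property of transcripts \cite{Kush} to resample a
receiver's view. What is new here is the parity-dependent matching of
Protocol~\ref{pro:new} and the two ways of bounding the information in the
resampled views.

\section{System model}\label{sec:sys}

\subsection{OT over the Binary Erasure Broadcast Channel}
Alice holds $M_{i0},M_{i1}\in\{0,1\}^{k_i}$ for $i=1,2$, and $M$ denotes all
four strings. Bob-$i$ holds a bit $Z_i$. These inputs are uniform and
independent, and the parties have independent private randomness
$R_A,R_{B_1},R_{B_2}$. Alice sends $n$ bits $\bX$ over the channel. Bob-$i$
observes $Y_i^n$, in which each bit is erased with probability $p_i=1-q_i$,
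independently over time and across receivers.

The parties may use a noiseless public channel before, between and after the
channel uses. Each message and each channel input is a function of the current
view of its sender. For each $n$, the alphabets and the number of rounds are
finite but otherwise unrestricted. Everyone sees the whole transcript $\bC$. The
final views are
\[
 U=(M,R_A,\bX,\bC),\qquad V_i=(B_i,\bC),\qquad
 \text{where } B_i=(Z_i,R_{B_i},Y_i^n).
\]
Bob-$i$ computes an estimate $\hat M_{iZ_i}$ from $V_i$.

\subsection{Collusion}
All parties follow the protocol, but any two may pool their views. We use the
requirements of \cite{MDPD,ADB}.

\begin{definition}
A pair $(R_1,R_2)$ is achievable if there are protocols with $k_i/n\to R_i$ such
that, for $i=1,2$,
\begin{align}
 \Pr[\hat M_{iZ_i}\ne M_{iZ_i}]&\to0,\label{c1}\\
 I(M_{1\ov Z_1},M_{2\ov Z_2};V_1,V_2)&\to0,\label{c2}\\
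 I(Z_i;U,V_{\ov i})&\to0,\label{c3}\\
 I(Z_1,Z_2;U)&\to0,\label{c4}\\
 I(M_{i0},M_{i1},M_{\ov i\,\ov Z_{\ov i}},Z_i;V_{\ov i})&\to0.\label{c5}
\end{align}
The closure of the set of achievable pairs is $\Cot$, and $C_\Sigma$ is the
maximum of $R_1+R_2$ over $\Cot$.
\end{definition}

\begin{definition}
A protocol is \emph{sender-last} if $\bX$ is i.i.d.\ uniform and independent of
$M$, and Alice's only public message comes after all channel uses and all
messages of the receivers.
\end{definition}

In a sender-last protocol the receivers may converse for any number of rounds,
and their messages may depend on the received values as well as on the erasure
patterns.

\section{Main results}\label{sec:main}

We begin with two converses. The first applies to every protocol, including
those with adaptive channel inputs.

\begin{theorem}\label{thm:gen}
For independent BECs and honest-but-curious colluding parties,
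\[
 C_\Sigma\le p_1p_2-\frac{\tau^2}{(1+\tau)\ln2}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:gen}. \end{proof}

\begin{theorem}\label{thm:last}
In the same setting, and for all $p_1,p_2$, the closure of the set of pairs
achievable by sender-last protocols is $\Rin$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:last}. \end{proof}

Our protocols first produce keys and then use them to encrypt the strings.

\begin{definition}\label{def:stage}
A \emph{key stage with lengths $(\ell_1,\ell_2)$} is a protocol that does not
use $M$, gives Alice keys $K_{10},K_{11},K_{20},K_{21}$, gives Bob-$i$ the key
$K_{iZ_i}$, and has the following properties.
\begin{enumerate}
\item[(a)] For each $i$ and each value of $Z_{\ov i}$, the law of the joint view
of Alice and Bob-$\ov i$ does not depend on $Z_i$.
\item[(b)] Condition on any value $(z_1,z_2)$ of the choice bits, and let $E$ be
the joint view of the receivers. Then $K_{2\ov z_2}$ has $\ell_2$ secret bits
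given $E$, and $K_{1\ov z_1}$ has $\ell_1$ secret bits given $(K_{2\ov z_2},E)$.
\end{enumerate}
\end{definition}

Stages run independently on disjoint blocks, with the same choice bits, form a
key stage whose lengths are the sums of theirs. Indeed, once $(z_1,z_2)$ is
fixed, all the laws in (a) and (b) are products.

\begin{lemma}\label{lem:keys}
Suppose that a protocol with $n$ channel uses is within negligible statistical
distance of a key stage with lengths $\ell_i\ge nr_i$. Then $(r_1,r_2)\in\Cot$,
and one further message from Alice completes the transfer.
\end{lemma}
\begin{proof} See Appendix~\ref{app:keys}. \end{proof}

An \emph{$(\alpha_1,\alpha_2)$-block} is a set of positions with i.i.d.\ uniform
inputs, each of which Bob-$i$ receives independently with probability
$\alpha_i$. Both protocols below rely on \emph{sorting}. To sort a block of $n'$
positions, Bob-$i$ privately chooses a target $a\in\{0,1\}^m$, independently of
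his erasures in the block. He announces a uniformly random injection $\varphi$
from $[m]$ into the block such that $\varphi(k)$ is received exactly when
$a_k=1$. If there is none, he aborts.

Except with negligible probability, our targets have at most
$\alpha_in'-\Omega(n')$ ones and at most $(1-\alpha_i)n'-\Omega(n')$ zeros. So
aborts are negligible, and in the analysis we condition the erasure pattern, for
each $a$, on there being no abort. The conditioned pattern is still exchangeable
and independent of the inputs. Hence $\varphi$ is exactly uniform for every $a$,
and the other two parties learn nothing about $(a,Z_i)$.

Throughout, $\xi>0$ is a small constant, and we ignore the rounding of block
sizes. The first protocol is the index-set construction of \cite{AC,MDPD}.

\begin{protocol}{Index sets.}\label{pro:old}
\noindent\textit{Parameters:} an $(\alpha_1,\alpha_2)$-block of $n$ positions,
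and $a_i=\min\{\alpha_i,1-\alpha_i\}$.

\noindent\textit{The protocol:}
\begin{enumerate}
\item Bob-$i$ sorts out two lists $S_{i0},S_{i1}$ of $(a_i-\xi)_+n$ positions
each, with $S_{iZ_i}$ received and $S_{i\ov Z_i}$ erased.
\item The keys are $K_{ij}=\bX|_{S_{ij}}$.
\end{enumerate}
\end{protocol}

\begin{lemma}\label{lem:old}
Up to negligible distance, Protocol~\ref{pro:old} is a key stage with
\[
 \ell_1/n=a_1(1-\alpha_2-a_2)-O(\xi),\qquad \ell_2/n=a_2(1-\alpha_1)-O(\xi).
\]
For $\alpha_1,\alpha_2\le1/2$, the sum is $\psi(\alpha_1,\alpha_2)-O(\xi)$,
where
\[
 \psi(\alpha_1,\alpha_2)=\alpha_1+\alpha_2-3\alpha_1\alpha_2 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:old}. \end{proof}

\begin{protocol}{Parity hints and matched candidates.}\label{pro:new}
\noindent\textit{Parameters:} a $(\frac7{16},\frac1{49})$-block of
$2(1+\xi)^2N$ positions, and a $(\frac1{16},0)$-block of $48(1+\xi)N$ positions.
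Let $\mathcal W=\{0,\dots,24\}^N$.

\noindent\textit{The protocol:}
\begin{enumerate}
\item \emph{Sorting.}
 \begin{itemize}
 \item Bob-1 draws $(1+\xi)N$ independent uniform labels in $\mathbb Z_8$. He
 sorts the first block into lists $0$ and $1$ of $(1+\xi)N$ positions each. List
 $\ov Z_1$ is erased. List $Z_1$ carries the labels and is received exactly where
 the label is nonzero.
 \item Bob-2 draws $T\in\mathcal W$ with i.i.d.\ entries, where
 $\Pr[T_k=0]=\frac1{49}$ and $\Pr[T_k=t]=\frac2{49}$ for $t\ne0$. From each list
 he sorts out $N$ positions, the $k$-th being received exactly when $T_k=0$. Let
 $X_{kj}$ be the input at the $k$-th position taken from list $j$, and put
 $X_k=(X_{k0},X_{k1})$. Let $L_k$ be Bob-1's label for the position of
 $X_{kZ_1}$.
 \item Bob-1 sorts the second block into $N$ tables. Table $k$ has sixteen
 three-bit entries $G_k(j,l)\in\mathbb Z_8$, for $j\in\{0,1\}$ and
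 $l\in\mathbb Z_8$. He has received $G_k(Z_1,L_k)$ and no other bit of the table.
 \end{itemize}
\item \emph{Hints.} For each $k$, Bob-2 announces $A_k=X_{k0}\oplus X_{k1}$ if
$T_k=0$, and a fresh uniform bit $A_k$ otherwise. Alice computes
$D_k=X_{k0}\oplus X_{k1}\oplus A_k$ and
\[
 \Lambda=\{t\in\mathcal W:\ t_k\ne0\text{ whenever }D_k=1\}.
\]
\item \emph{Candidates of Bob-2.}
 \begin{itemize}
 \item Alice announces $\nu=|\Lambda|$. Let $J=\lceil\nu/(\xi N)\rceil$. Bob-2
 announces a uniformly random function $g_1:\mathcal W\to[J]$ and the value
 $g_1(T)$.
 \item Let $\Lambda'=\{t\in\Lambda:g_1(t)=g_1(T)\}$. Alice announces
 $s=|\Lambda'|$ and a function $g_2:\mathcal W\to\mathbb Z_s$, chosen uniformly
 among those that are bijective on $\Lambda'$.
 \item Bob-2 announces $w=g_2(T)-Z_2\bmod s$. For $j=0,1$, Alice lets $T^j$ be
 the element of $\Lambda'$ with $g_2(T^j)=w+j$. Thus $T^{Z_2}=T$.
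 \end{itemize}
\item \emph{Candidates of Bob-1.} For each $k$, Alice sets
\[
 \theta_k=\begin{cases}
 97/384&\text{if }T^0_k\ne0,\ T^1_k\ne0,\ D_k=0,\\
 1/400&\text{if }T^0_k\ne0,\ T^1_k\ne0,\ D_k=1,\\
 1/8&\text{otherwise.}\end{cases}
\]
She draws a permutation $\mu_k$ of $\mathbb Z_8$. With probability $\theta_k$ it
is uniform among those that fix $0$, and otherwise it is uniform among those
that move $0$. She also draws a uniform $O_k\in\mathbb Z_8$. For every $l$ she
announces
\[
 G_k(0,l)+O_k+l\qquad\text{and}\qquad G_k(1,l)+O_k+\mu_k^{-1}(l).
\]
Bob-1 subtracts $G_k(Z_1,L_k)$ from the corresponding value and announces the
result. Alice subtracts $O_k$ from it to obtain $L^0_k$, and sets
$L^1_k=\mu_k(L^0_k)$. Thus $L_k^{Z_1}=L_k$.
\item \emph{Keys.} For each $k$, the key $K_{1j}$ contains $L^j_k$, together
with $X_{kj}$ if $L^j_k\ne0$. The key $K_{2j}$ contains $T^j_k$, together with
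$X_k$ if $T^j_k=0$.
\end{enumerate}
\end{protocol}

\begin{lemma}\label{lem:new}
Let $\eta=1-h(24/49)$. Up to negligible distance, Protocol~\ref{pro:new} is a
key stage with
\[
 \frac{\ell_1}N=\frac{96}{25}-O(\xi),\qquad
 \frac{\ell_2}N=\frac{27}{1225}+\frac{24}{25}\eta-O(\xi).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:new}. \end{proof}

On the same two blocks, Protocol~\ref{pro:old} yields a total of
$2\psi(\frac7{16},\frac1{49})+48\psi(\frac1{16},0)=\frac{169}{196}+3$ bits per
index $k$, as $\xi\to0$. Protocol~\ref{pro:new} exceeds this by
\begin{equation}\label{eq:gamma}
 \gamma=\frac{24}{25}\eta-\frac1{4900}
 \ \ge\ \frac{24}{25\cdot4802\ln2}-\frac1{4900}\ >\ 8\cdot10^{-5},
\end{equation}
where $\eta\ge1/(4802\ln2)$ is Pinsker's inequality. The two blocks can be cut
out of any channel in the open range, which gives the main result.

\begin{theorem}\label{thm:main}
Consider independent BECs with $1/2<p_1,p_2<1$ and honest-but-curious colluding
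parties. With $\delta_i=\min\{1-p_i,2p_i-1\}$,
\[
 C_\Sigma\ \ge\ p_1p_2-\tau+\frac{\gamma}{50}\,\delta_1\delta_2
 \ >\ p_1p_2-\tau+10^{-6}\,\delta_1\delta_2 .
\]
This rate is approached with i.i.d.\ uniform inputs and a constant number of
rounds.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{corollary}\label{cor}
$\Cot=\Rin$ if and only if $\min\{p_1,p_2\}\le1/2$ or $\max\{p_1,p_2\}=1$. If
$0<\tau\le q_1q_2$, and in particular if $1/2<p_1,p_2\le2/3$, then
\[
 \Rin\subsetneq\Cot\subsetneq\Rout .
\]
\end{corollary}
\begin{proof}
In the two listed cases, \eqref{eq:outer} and \eqref{eq:inner} define the same
region. In every other case, Theorem~\ref{thm:main} gives a point of $\Cot$ that
violates \eqref{eq:inner}. If $0<\tau\le q_1q_2$, then
$p_2q_1+p_1q_2=p_1p_2-\tau+q_1q_2\ge p_1p_2$. So $\Rout$ contains a point of sum
rate $p_1p_2$, which Theorem~\ref{thm:gen} excludes. \qed
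\end{proof}

\begin{remark}\label{rem}
In the open range, the largest sum rates of $\Rin$ and $\Rout$ differ by
$\min\{\tau,q_1q_2\}$. The gain is at least a constant fraction of this gap at
both ends of the range. For $p_1,p_2\le2/3$ we have $\delta_1\delta_2=\tau$. As
$p_1,p_2\to1$, the gain is at least $(56\gamma-o(1))q_1q_2$, which is more than
$0.4\%$ of the gap (Appendix~\ref{app:main}). The constants were chosen to allow
checking by hand and have not been optimized.
\end{remark}

\section{Conclusion}\label{sec:con}

For two independent BECs and honest-but-curious colluding parties, the known
inner bound is the exact region of sender-last protocols. It is the capacity
region only where it already met the known outer bound. The outer bound is not
tight either when $0<\tau\le q_1q_2$. We have not determined $\Cot$ for
$1/2<p_1,p_2<1$. In particular, Theorem~\ref{thm:gen} does not improve on
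\eqref{eq:outer} when both erasure probabilities are close to $1$. We do not
know whether both receivers can attain their individual capacities at once on
such channels.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

Fix a sequence of protocols that achieves $(R_1,R_2)$, and write $Z=(Z_1,Z_2)$.

\paragraph{Resampling the receivers.}
For a value $b=(z,r,y)$ of $B_i$, a word $x\in\{0,1\}^n$ and a transcript $c$,
define
\[
 w_i(b|x,c)=P_{R_{B_i}}(r)\,W_i^n(y|x)\,\chi_i(b,c).
\]
Here $W_i$ is BEC$(p_i)$, and $\chi_i(b,c)\in\{0,1\}$ indicates that each
message of Bob-$i$ in $c$ is the one prescribed by $b$ and the earlier messages.
Let $\beta_i^z(x,c)$ be the sum of $w_i(b|x,c)$ over all $b$ with choice bit
$z$. For a value $u$ of $U$ with input word $x$ and transcript $c$,
\begin{equation}\label{eq:fact}
 \Pr[U=u,B_1=b_1,B_2=b_2]=\tfrac14\,a(u)\,w_1(b_1|x,c)\,w_2(b_2|x,c).
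\end{equation}
The factor $a(u)$ is the probability of Alice's strings and randomness, times
the indicator that $x$ and her messages are the prescribed ones. So given $U$
and $Z=(z_1,z_2)$, the variables $B_1,B_2$ are independent, and $B_i$ has law
$w_i/\beta_i^{z_i}$ on the values with choice bit $z_i$.

Consider the following experiment. Draw $U$ from one of the two laws $P_U$ and
$P_{U|Z=(1,1)}$. Then draw four conditionally independent variables $B_i^z$,
where $B_i^z$ has law $w_i/\beta_i^z$. If $\beta_i^z=0$, let $B_i^z$ be a fixed
dummy value with every position erased. Put $B^z=(B_1^z,B_2^z)$. By \eqref{c4}
and Pinsker's inequality,
\[
 \varepsilon_n:=\max_{z_1,z_2}\|P_{U|Z=(z_1,z_2)}-P_U\|\to0 .
\]
Hence $(U,B^z)$ is $2\varepsilon_n$-close to a real run with $Z=(z,z)$.

Let $M^1=(M_{11},M_{21})$. Secrecy \eqref{c2} at $Z=(0,0)$ and \eqref{eq:cont}
give $H(M^1|B^0,\bC)\ge k_1+k_2-o(n)$. Correctness \eqref{c1} at $Z=(1,1)$ and
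Fano's inequality give $H(M^1|B^1,\bC)=o(n)$. Since $M^1$ is part of $U$,
\begin{equation}\label{eq:twin}
 k_1+k_2\le I(U;B^1|B^0,\bC)+o(n).
\end{equation}
Let $\mathcal E$ be the set of positions erased in both components of $B^0$, and
let $\mathcal T\subseteq\mathcal E$ be the set of positions erased in all four
variables. Then $\Ex|\mathcal E|\le np_1p_2+o(n)$.

\paragraph{The size of $\mathcal T$.}
Fix a position $k$. Let $\pi_i^z$ be the probability, given $U$, that $k$ is
erased in $B_i^z$. Then
\[
 \Pr[k\in\mathcal T\,|\,U]=\prod_i\pi_i^0\pi_i^1\ge\prod_i(\pi_i^0+\pi_i^1-1)_+ .
\]
In a real run, the probability given $U$ that $k$ is erased at Bob-$i$ is
$\pi_i=\sum_z\Pr[Z_i=z|U]\,\pi_i^z$. Thus
$|\pi_i^0+\pi_i^1-2\pi_i|\le|2\Pr[Z_i=0|U]-1|$, and the right side has mean
$O(\varepsilon_n)$.

Now fix $(M,R_A)$. Alice's inputs and messages become functions of the earlier
transcript. The real run is then a discussion between the two receivers, whose
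private data are their choice bits, randomness and erasure patterns. These data
are independent, so Lemma~\ref{lem:bi} gives $\Ex\prod_i(2\pi_i-1)_+\ge\tau$
under $P_U$. Summing over $k$, we get for either law of $U$
\begin{equation}\label{eq:T}
 \Ex|\mathcal T|\ge n\tau-o(n).
\end{equation}

\paragraph{Flipping the missed positions.}
For the rest of this proof, draw $U$ from $P_{U|Z=(1,1)}$. Put
$\beta=\beta_1^1\beta_2^1$. Let $P(\cdot|x,c)=w_1w_2/\beta$ be the conditional
law of $B^1$, taken to be zero where $\beta(x,c)=0$. Write $x^S$ for $x$ with
the bits in $S$ flipped, and define
\[
 Q(b)=2^{-|\mathcal E|}\sum_{S\subseteq\mathcal E}P(b|\bX^S,\bC),\qquad
 \rho_S=\frac{\beta(\bX^S,\bC)}{\beta(\bX,\bC)} .
\]
The measure $Q$ has mass at most one. It is a function of $(B^0,\bC)$, because
$B^0$ contains $\bX$ outside $\mathcal E$. Flipping a set
$S\subseteq\mathcal T$ does not change $w_i(B_i^1|\bX,\bC)$. For such $S$ we
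therefore have $\rho_S>0$ and $P(B^1|\bX^S,\bC)=P(B^1|\bX,\bC)/\rho_S$. By the
nonnegativity of relative entropy,
\begin{equation}\label{eq:Q}
 I(U;B^1|B^0,\bC)\le\Ex\log\frac{P(B^1|\bX,\bC)}{Q(B^1)}
 \le\Ex|\mathcal E|-\Ex\log\sum_{S\subseteq\mathcal T}\rho_S^{-1}.
\end{equation}

For a fixed set $S$, the function $u\mapsto a(u)\beta(x^S,c)$ is the law of $U$
in a run with $Z=(1,1)$ over a channel that flips the inputs in $S$ before
erasing. Hence $\Ex\rho_S\le1$. For any $v>0$, Jensen's inequality gives
\[
 \Ex\log\sum_{S\subseteq[n]}v^{2|S|}\rho_S\le n\log(1+v^2),
\]
and the Cauchy--Schwarz inequality gives
\[
 (1+v)^{2|\mathcal T|}=\Big(\sum_{S\subseteq\mathcal T}v^{|S|}\Big)^2
 \le\Big(\sum_{S\subseteq[n]}v^{2|S|}\rho_S\Big)
 \Big(\sum_{S\subseteq\mathcal T}\rho_S^{-1}\Big).
\]
Combining these with \eqref{eq:twin}--\eqref{eq:Q},
\[
 R_1+R_2\le p_1p_2-2\tau\log(1+v)+\log(1+v^2)
 \le p_1p_2-\frac{2\tau v-(1+\tau)v^2}{\ln2}.
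\]
The last step uses $\ln(1+v)\ge v-v^2/2$ and $\ln(1+v^2)\le v^2$. Letting
$v\to\tau/(1+\tau)$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:last}}\label{app:last}

\paragraph{Achievability.}
By Lemmas~\ref{lem:keys} and~\ref{lem:old}, sender-last protocols approach the
corner $(m_1(p_2-m_2),\,p_1m_2)$ of $\Rin$. Exchanging the receivers gives the
other corner. Time sharing, with Alice's two messages sent together at the end,
gives the whole region.

\paragraph{Converse.}
The individual constraints hold by \eqref{eq:outer}. For the sum, write
$\bC=(F,\Phi)$, where $F$ is the discussion of the receivers and $\Phi$ is
Alice's message. Use the experiment of Appendix~\ref{app:gen} with $U\sim P_U$.
The weights $w_i$ now depend only on $(\bX,F)$, and $\Phi$ is part of $U$. Hence
\[
 I(U;B^1|B^0,\bC)\le I(U;B^1|B^0,F)=I(\bX;B^1|B^0,F).
\]
Let $X_{-k}$ be $\bX$ without its $k$-th bit. From \eqref{eq:twin} and
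$H(\bX|B^0)\le\Ex|\mathcal E|$ we obtain
\[
 k_1+k_2\le np_1p_2-\sum_{k=1}^nH(X_k|X_{-k},B^0,B^1,F)+o(n).
\]
It suffices to show that each term of the sum is at least
$\tau-O(\varepsilon_n)$.

Fix $k$, a value $x_{-k}$ and a value $f$ of $F$. Regard $\beta_i^z$ as a
function of the remaining bit $x$, and put $\beta_i=(\beta_i^0+\beta_i^1)/2$.
Define $\bar\beta_i$ and $d_i\in[-1,1]$ by
\[
 \beta_i(0)=\bar\beta_i(1+d_i),\qquad\beta_i(1)=\bar\beta_i(1-d_i).
\]
Let $\sigma_i^z$ be the part of the sum $\beta_i^z(x)$ that comes from values
$b$ in which position $k$ is erased. It does not depend on $x$. Finally, put
$\tilde\sigma_i^z=\min\{\sigma_i^z,\beta_i(0),\beta_i(1)\}$. We claim that the
event $\{F=f,\,k\in\mathcal T\}$ contributes at least
\begin{equation}\label{eq:claim}
 \prod_i(\tilde\sigma_i^0+\tilde\sigma_i^1-\bar\beta_i)_+
\end{equation}
to $H(X_k|X_{-k}=x_{-k},B^0,B^1,F)$.

If some $\sigma_i^z$ vanishes, then so does \eqref{eq:claim}. Otherwise, given
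$x_{-k}$, the probability of $\{X_k=x,\,F=f,\,k\in\mathcal T\}$ is
\[
 \omega_x=\frac12\prod_i\beta_i(x)\,
 \frac{\sigma_i^0\sigma_i^1}{\beta_i^0(x)\beta_i^1(x)}
 \ \ge\ \frac12\prod_i\frac{\sigma_i^0\sigma_i^1}{\beta_i(x)} .
\]
On this event, the variables $B_i^z$ are independent with laws $w_i/\sigma_i^z$,
which do not depend on $x$. So the contribution is
$(\omega_0+\omega_1)\,h(\omega_0/(\omega_0+\omega_1))$. Since $h(p)\ge4p(1-p)$,
it is at least
\begin{equation}\label{eq:harm}
 \frac4{1/\omega_0+1/\omega_1}\ \ge\
 \frac{\prod_i\tilde\sigma_i^0\tilde\sigma_i^1}
 {\bar\beta_1\bar\beta_2\,(1+d_1d_2)} .
\end{equation}
The numbers $t_z=\tilde\sigma_i^z/\bar\beta_i$ lie in $[0,1-|d_i|]$. Therefore
\[
 t_0t_1=(t_0+t_1-1)+(1-t_0)(1-t_1)\ge(t_0+t_1-1)+d_i^2 ,
\]
and so $t_0t_1\ge(1+d_i^2)(t_0+t_1-1)_+$. Substituting this in \eqref{eq:harm}
and using $(1+d_1^2)(1+d_2^2)\ge1+d_1d_2$ proves the claim.

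Next we remove the truncation. Let $x^*$ minimize $\beta_i$. Since
$\sigma_i^z\le\beta_i^z(x^*)$,
\[
 \sum_z(\sigma_i^z-\tilde\sigma_i^z)\le\tfrac12|\beta_i^0(x^*)-\beta_i^1(x^*)|,
 \qquad(\sigma_i^0+\sigma_i^1-\bar\beta_i)_+\le\min_x\beta_i(x).
\]
Replacing $\tilde\sigma$ by $\sigma$ thus increases \eqref{eq:claim} by at most
\[
 \sum_i\sum_x\tfrac12|\beta_i^0(x)-\beta_i^1(x)|\,\beta_{\ov i}(x).
\]
Summed over $f$ and averaged over $x_{-k}$, this equals
$2\sum_i\|P_{\bX F|Z_i=0}-P_{\bX F|Z_i=1}\|$, which is at most $8\varepsilon_n$.

Finally, keep $x_{-k}$ fixed, and run the discussion of the receivers with two
\emph{independent} uniform bits as the inputs of their BECs at position $k$.
Their private data are then independent. The transcript $f$ has probability
$\bar\beta_1\bar\beta_2$, and given $f$, position $k$ is erased at Bob-$i$ with
probability $(\sigma_i^0+\sigma_i^1)/(2\bar\beta_i)$. Lemma~\ref{lem:bi} gives
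\[
 \sum_f\prod_i(\sigma_i^0+\sigma_i^1-\bar\beta_i)_+\ge\tau .
\]
Hence $H(X_k|X_{-k},B^0,B^1,F)\ge\tau-8\varepsilon_n$, as required. \qed

\section{Proof of Lemma~\ref{lem:keys}}\label{app:keys}

By \eqref{eq:cont}, a negligible change in distribution changes each quantity in
\eqref{c1}--\eqref{c5} by $o(1)$. We may therefore assume an exact key stage.
Let $k_i=(r_i-\xi)_+n$. Alice draws independent two-universal hash functions
$\kappa_{ij}$ with $k_i$ output bits. She announces them together with the
ciphertexts $M_{ij}\oplus\kappa_{ij}(K_{ij})$.

Condition \eqref{c1} is immediate. The new message is computed from Alice's view
and fresh independent variables, so (a) also holds for the final views. This
gives \eqref{c3}. Condition \eqref{c4} follows from
$I(Z_1,Z_2;U)\le I(Z_1;U,V_2)+I(Z_2;U,V_1)$.

Fix $(z_1,z_2)$. By (b) and two applications of Lemma~\ref{lem:lhl}, the two
unchosen pads are jointly uniform given $E$ and the hash functions, up to
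negligible distance. The four ciphertexts are uniform and independent of the
keys, the hash functions and $E$. Hence $(M_{1\ov z_1},M_{2\ov z_2})$ is
negligibly far from uniform given $(V_1,V_2)$, and \eqref{eq:cont} gives
\eqref{c2}.

For \eqref{c5}, take $i=1$ and fix $z_2$. By (a), the law of $(M,V_2)$ does not
depend on $Z_1$. Under $Z_1=0$, the view $V_1$ determines $M_{10}$, so
$(M_{11},M_{2\ov z_2})$ is negligibly far from uniform given $(M_{10},V_2)$.
Under $Z_1=1$, the string $M_{10}$ is negligibly far from uniform given $V_2$.
Both statements concern the same law. So $(M_{10},M_{11},M_{2\ov z_2},Z_1)$ is
negligibly far from uniform given $V_2$, and \eqref{eq:cont} applies. The case
$i=2$ is identical. Now let $\xi\to0$. \qed

\section{Proof of Lemma~\ref{lem:old}}\label{app:old}

Property (a) holds because sorting hides the target. Let $\mathcal E_i$ be the
set of positions erased at Bob-$i$. Given $E$, the inputs are uniform on
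$\mathcal E_1\cap\mathcal E_2$ and known elsewhere. Therefore
\begin{align*}
 -\log P(K_{2\ov z_2}|E)&=|S_{2\ov z_2}\cap\mathcal E_1|,\\
 -\log P(K_{1\ov z_1}|K_{2\ov z_2},E)
 &=|S_{1\ov z_1}\cap(\mathcal E_2\setminus S_{2\ov z_2})| .
\end{align*}
Each $S_{i\ov z_i}$ is a uniform set of its size, independent of the other
receiver's erasures and lists. Hoeffding's inequality, applied to
$|\mathcal E_i|$ and then to the two intersections, gives the stated lengths.
\qed

\section{Proof of Lemma~\ref{lem:new}}\label{app:new}

By construction, Alice knows all four keys and Bob-$i$ knows $K_{iZ_i}$.

\paragraph{Privacy of the choice bits.}
After Step~1, the joint view of Alice and Bob-1 is independent of $(Z_2,T)$.
Given that view, the pairs $(T_k,D_k)$ are independent and uniform on the $49$
values
\begin{equation}\label{eq:49}
 \{(0,0)\}\cup\big(\{1,\dots,24\}\times\{0,1\}\big).
\end{equation}
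So, given their view, $T$ is uniform on $\Lambda$ after Step~2, and uniform on
$\Lambda'$ just before $w$ is sent. Since $g_2$ is bijective on $\Lambda'$, the
message $w$ is uniform for either value of $Z_2$. Bob-2 takes no part in Step~4.

Until Bob-1 replies in Step~4, the joint view of Alice and Bob-2 is independent
of $(Z_1,L_1,\dots,L_N)$. This view includes all $\mu_k$ and $O_k$. The replies
are $O_k+L_k$ if $Z_1=0$, and $O_k+\mu_k^{-1}(L_k)$ if $Z_1=1$. In both cases
they are i.i.d.\ uniform given that view. This proves (a).

\paragraph{The view of the receivers.}
Fix $(z_1,z_2)$. Write $T'=T^{\ov z_2}$, $L'_k=L_k^{\ov z_1}$ and
$K'_i=K_{i\ov z_i}$, and let
\[
 \Theta=(X_k,A_k,T_k,T'_k,L_k,L'_k)_{k\in[N]},\qquad\Gamma=(\nu,g_1,s,g_2).
\]
Let $E_0$ consist of the hints $A_k$ and the chosen keys $K_{1z_1},K_{2z_2}$.
Apart from $(E_0,\Gamma)$, the view $E$ consists of the following data and
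functions of them.
\begin{itemize}
\item The erasure patterns, injections, unused labels and received unused inputs
of Step~1. They depend on $(\Theta,\Gamma)$ only through $(L_k,T_k)_k$, which is
part of $E_0$.
\item For each $k$, the entry $G_k(z_1,L_k)$ and the sixteen values announced by
Alice. These are uniform and independent of $(\Theta,\Gamma)$ and of the
previous item. Indeed, $O_k$ masks one announced value, and the unknown entries
mask the other fifteen.
\end{itemize}
Thus $E$ may be replaced by $(E_0,\Gamma)$ in (b).

\paragraph{Comparison with an i.i.d.\ law.}
Let $P_0$ be the i.i.d.\ law of $\Theta$ in which each letter is generated as
follows. The pair $X_k$ is uniform. Independently, $(T_k,D_k)$ is uniform on
\eqref{eq:49}, which fixes $A_k$. Then $T'_k$ is a conditionally independent
copy of $T_k$ given $(X_k,D_k)$. Finally $L_k^0$ is uniform and
$L_k^1=\mu_k(L_k^0)$, with $\mu_k$ as in Step~4. For either value of $z_1$, this
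is also the conditional law of the labels in the protocol, given $\Gamma$ and
the other components of $\Theta$.

Given $(\Lambda,T)$, the number $s-1$ is binomial with mean $(\nu-1)/J$. Since
$\nu\ge24^N$, this mean lies in $[\xi N/4,\xi N]$ for large $N$. Also, $\log\nu$
is a sum of $N$ i.i.d.\ terms with mean
\[
 H_T=\tfrac{25}{49}\log25+\tfrac{24}{49}\log24=H(T_k|D_k).
\]
By the Chernoff bound, $\Gamma$ lies in the set
\[
 \mathcal G=\{2\le s\le2\xi N,\ \ \nu\le2^{N(H_T+\xi)}\}
\]
except with negligible probability. By symmetry, $T'$ is uniform on
$\Lambda\setminus\{T\}$ given the inputs, the hints, $T$ and the event $s\ge2$.
So the law of $\Theta$ is negligibly far from $P_0$.

We also need a pointwise comparison. Let $Q$ be the law of $\Gamma$ under which
$\nu$ is uniform on its $N+1$ possible values, $s$ is uniform on $[N]$, and
$g_1,g_2$ are uniform functions with the corresponding ranges. For $t\ne t'$,
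define the probability law
\[
 Q(\Gamma|t,t')=J\cdot\mathbf 1[g_1(t)=g_1(t')]\cdot Q(\Gamma),
\]
and put $Q(\Gamma|t,t)=Q(\Gamma)$. In the protocol, each admissible $g_2$ has
probability $s^{-|\mathcal W|}s^s/s!\le\mathrm e^ss^{-|\mathcal W|}$. Condition
on the inputs, the hints and $T=t$. Any value $t'\in\Lambda$ of $T'$ and any
value of $\Gamma$ in $\mathcal G$ then have joint probability at most
\[
 \mathrm e^s\,N(N+1)\cdot\frac\nu J\cdot\frac1\nu\,Q(\Gamma|t,t').
\]
Here $\nu/J\le\xi N$, and $1/\nu$ is the conditional probability of $t'$ under
$P_0$. For large $N$ and $\Gamma\in\mathcal G$, it follows that
\begin{equation}\label{eq:dom}
 P(\Theta,\Gamma)\le2^{3\xi N}P_0(\Theta)\,Q(\Gamma|T,T')
 \le2^{N(H_T+4\xi)}P_0(\Theta)\,Q(\Gamma).
\end{equation}

Sum \eqref{eq:dom} over the unneeded components of $\Theta$, and apply
Lemma~\ref{lem:change} with $\Delta=\xi N$ to each of the two bounds. For the
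first, note that $(E_0,K'_2)$ determines $(T,T')$. Except with negligible
probability,
\begin{align*}
 P(K'_1|K'_2,E_0,\Gamma)&\le2^{4\xi N}P_0(K'_1|K'_2,E_0),\\
 P(K'_2|E_0,\Gamma)&\le2^{N(H_T+5\xi)}P_0(K'_2|E_0).
\end{align*}
Under $P_0$, the logarithms of the two conditional probabilities on the right
are sums of bounded i.i.d.\ terms. Since $\Theta$ is negligibly far from $P_0$,
property (b) holds with
\begin{equation}\label{eq:single}
 \frac{\ell_1}N=H(K'_1|K'_2,E_0)-O(\xi),\qquad
 \frac{\ell_2}N=H(K'_2|E_0)-H_T-O(\xi).
\end{equation}
In \eqref{eq:single} and below, all variables refer to one letter of $P_0$, and
we drop the index $k$.

\paragraph{The key of Bob-2.}
The label $L$ is uniform and independent of $(X,A,T,T')$. Hence
$H(K'_2|X,E_0)=H_T$, and
\[
 H(K'_2|E_0)-H_T=H(X|E_0)-H(X|E_0,K'_2).
\]
If $T=0$, then $E_0$ contains $X$. If $T\ne0$, then $X$ is uniform given
$(A,T)$, and Bob-1 knows one of its bits with probability $7/8$. So
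$H(X|E_0)=\frac{48}{49}\cdot\frac98$.

Let $\mathcal B$ be the event $\{T\ne0,\,T'\ne0\}$. Outside $\mathcal B$, the
pair $(E_0,K'_2)$ contains $X$. From \eqref{eq:49},
\[
 \Pr[\mathcal B,D=0]=\tfrac{24}{49}\cdot\tfrac{24}{25},\qquad
 \Pr[\mathcal B,D=1]=\tfrac{24}{49},\qquad\Pr[\mathcal B]=\tfrac{24}{25}.
\]
Condition on any value of $(A,T,T')$ in $\mathcal B$. Then $D$ has law
$(\frac{24}{49},\frac{25}{49})$, and each single bit of $X$ is uniform and
independent of $D$. So $H(X|E_0,K'_2)=\frac{24}{25}(1-\eta+\frac18)$, and
\[
 H(K'_2|E_0)-H_T=\frac{54}{49}-\frac{27}{25}+\frac{24}{25}\eta
 =\frac{27}{1225}+\frac{24}{25}\eta .
\]

\paragraph{The key of Bob-1.}
Given $\theta$, the labels $L^0,L^1$ are both uniform, and they are both zero
with probability $c=\theta/8$. Their law is invariant under separate
permutations of the nonzero labels on each side. Hence, for $l,l'\ne0$,
\begin{equation}\label{eq:labels}
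 P(0,0)=c,\qquad P(l,0)=P(0,l')=\frac{1/8-c}7,\qquad P(l,l')=\frac{3/4+c}{49}.
\end{equation}
Outside $\mathcal B$ we have $c=1/64$, so the labels are independent. As $X$ is
known there, $K'_1$ has conditional entropy $3$.

Now condition on a value of $(A,T,T')$ in $\mathcal B$. Here $c=c_D$, with
$c_0=97/3072$ and $c_1=1/3200$. These numbers satisfy
\[
 \tfrac{24}{49}\big(\tfrac34+c_0\big)=\tfrac{25}{49}\big(\tfrac34+c_1\big)
 =\tfrac{49}{128},\qquad
 \tfrac{24}{49}c_0+\tfrac{25}{49}c_1=\tfrac1{64}.
\]
By \eqref{eq:labels}, for all $l,l'\ne0$ and all bits $x,x'$,
\begin{align*}
 \Pr[K_{10}=(l,x),\,K_{11}=(l',x')]
 &=\tfrac12\cdot\tfrac{49}{128}\cdot\tfrac1{49}=\tfrac1{16}\cdot\tfrac1{16},\\
 \Pr[K_{10}=(l,x),\,K_{11}=0]
 &=\tfrac12\cdot\tfrac17\big(\tfrac18-\tfrac1{64}\big)=\tfrac1{16}\cdot\tfrac18,\\
 \Pr[K_{10}=0,\,K_{11}=0]&=\tfrac18\cdot\tfrac18 .
\end{align*}
The case $K_{10}=0$, $K_{11}=(l',x')$ is symmetric to the second line. So
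$K_{10}$ and $K_{11}$ are conditionally independent, and each has entropy
$3+\frac78$. Therefore
\[
 H(K'_1|K'_2,E_0)=3+\frac{24}{25}\cdot\frac78=\frac{96}{25}.
\]
Substituting both entropies in \eqref{eq:single} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Alice sends $n$ i.i.d.\ uniform bits. Let $\lambda_i$ be a finitely supported
law on $[0,1/2]$ with mean $q_i$. Bob-$i$ publicly tags each position, choosing
the tags independently. A received position gets the tag $\alpha$ with
probability $\lambda_i(\alpha)\alpha/q_i$, and an erased one with probability
$\lambda_i(\alpha)(1-\alpha)/p_i$.

The tags are i.i.d.\ with law $\lambda_i$, and they are independent of the
inputs and the choice bits. Given the tags, the positions tagged
$(\alpha_1,\alpha_2)$ form an $(\alpha_1,\alpha_2)$-block, and different blocks
are independent. Except with negligible probability, each block has at least
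$(1-\xi)n\lambda_1(\alpha_1)\lambda_2(\alpha_2)$ positions, and we use exactly
that many. The function $\psi$ is affine in each argument. As $\xi\to0$, running
Protocol~\ref{pro:old} on every block would therefore give the sum rate
\[
 \sum_{\alpha_1,\alpha_2}\lambda_1(\alpha_1)\lambda_2(\alpha_2)\,
 \psi(\alpha_1,\alpha_2)=\psi(q_1,q_2)=p_1p_2-\tau .
\]

Choose
\begin{gather*}
 \lambda_1(\tfrac7{16})=\lambda_1(\tfrac1{16})=\delta_1,\qquad
 \lambda_1(\tfrac12)=2q_1-\delta_1,\qquad\lambda_1(0)=1-2q_1-\delta_1,\\
 \lambda_2(\tfrac1{49})=\frac{\delta_2}{25},\qquad
 \lambda_2(\tfrac12)=2q_2-\frac{2\delta_2}{1225},\qquad
 \lambda_2(0)=1-2q_2-\frac{47\delta_2}{1225}.
\end{gather*}
Since $\delta_i=\min\{q_i,1-2q_i\}$, these are probability laws with means $q_1$
and $q_2$, and $\lambda_2(0)\ge24\delta_2/25$. The
$(\frac7{16},\frac1{49})$-block has relative size $\delta_1\delta_2/25$, and the
$(\frac1{16},0)$-block is at least $24$ times as large. So we can run
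Protocol~\ref{pro:new} with $N=(1-O(\xi))\,n\delta_1\delta_2/50$, and
Protocol~\ref{pro:old} on all remaining positions.

By Lemmas~\ref{lem:old} and~\ref{lem:new} and by \eqref{eq:gamma}, the combined
key stage has
\[
 \frac{\ell_1+\ell_2}n
 =p_1p_2-\tau+\frac{\gamma\,\delta_1\delta_2}{50}-O(\xi).
\]
Lemma~\ref{lem:keys} and the limit $\xi\to0$ prove the theorem.

For Remark~\ref{rem}, let $q_1,q_2\to0$. Take $\lambda_2(\frac1{49})=49q_2$,
$\lambda_1(\frac7{16})=a$ and $\lambda_1(\frac1{16})=b$, and put all remaining
mass at $0$. Here $a,b$ solve
\[
 7a+b=16q_1,\qquad b(1-49q_2)=24\cdot49\,q_2a .
\]
Then $a=(\frac{16}7-o(1))q_1$. The same argument applies with $N/n$ approaching
$49q_2a/2=(56-o(1))q_1q_2$, and the gain is $\gamma$ times this quantity. \qed

\end{document}
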